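\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\ff}{\mathsf f}
\newcommand{\rr}{\mathsf r}
\newcommand{\gr}{\mathsf g}
\newcommand{\TT}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
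\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Propagation of Chaos in Contextual Flow Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Lin, Liu and Rigollet bounded the distance between a contextual flow map with $n$ context tokens and its infinite-context limit, both at inference and along online gradient descent. We give a short, self-contained proof of both theorems. Backpropagation is written as a linear ODE indexed by token labels, and one comparison estimate yields both the rate $n^{-1/d}$ and the parametric rate. The argument needs no adjoint PDE, no spatial regularity of the adjoint, and no chaining. It also improves the parametric training bound from $\sqrt{d/n}$ to $1/\sqrt n$.
\end{abstract}

\maketitle

\section{Introduction}

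A transformer~\cite{Vas17} updates a token $x\in\RR^d$, layer after layer, using a context of other tokens that are being updated at the same time. If depth is a continuous variable $s\in[0,1]$ and the context is a probability measure $\mu_s$, the dynamics become
\begin{equation}\label{eq:cfm}
\dot x_s=\cV(x_s,\mu_s;\theta(s)),\qquad
\partial_s\mu_s+\nabla\cdot\bigl(\mu_s\,\cV(\cdot,\mu_s;\theta(s))\bigr)=0,
\end{equation}
where the path $\theta:[0,1]\to\RR^p$ holds the trainable parameters. Chen, Lin, Liu and Rigollet~\cite{CLLR} call $(x_0,\mu_0)\mapsto x_1$ a \emph{contextual flow map}. The leading example is self-attention~\cite{San22}, for which $\theta=(Q,K,V)$ and
\begin{equation}\label{eq:attention}
\cV(x,\mu;\theta)=\frac{\int e^{\langle Qx,Ky\rangle}Vy\dd\mu(y)}{\int e^{\langle Qx,Ky\rangle}\dd\mu(y)}.
\end{equation}

A context of length $n$ is modelled by replacing $\mu_0$ with the empirical measure of $n$ independent samples. The two main theorems of~\cite{CLLR} bound the effect of this replacement on the flow and on the parameters learned by online gradient descent (OGD). Both errors are $O(n^{-1/d})$ in general. For velocity fields with a kernel structure, such as~\eqref{eq:attention}, they are $O(n^{-1/2})$ and $O(\sqrt{d/n})$ respectively.

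Most of the work in~\cite{CLLR} goes into the training bound. The loss gradient is expressed through a nonlocal transport equation, which is solved in a weighted $C^1$ space and shown to have a $C^{1,1}$ solution. Stability is proved in turn for the flow, for two adjoint variables, and for the gradient. For the parametric rate these estimates are carried out a second time, with a random parameter path, and Dudley's entropy integral is used to make them uniform over a ball of $\RR^d$. That step costs the factor $\sqrt d$. Our starting point is that this uniformity is never needed:
\begin{quote}
\emph{The gradient is an average over tokens, so it is enough to control the forward and backward passes on average over the sampled tokens.}
\end{quote}

\paragraph{Related work.}
The model, the hypotheses and the two theorems are due to~\cite{CLLR}. We also keep its one-step recursion for OGD and its use of the Wasserstein law of large numbers and McDiarmid's inequality. Among neighbouring results, Ganguly and Sengupta~\cite{GS26} treat the forward dynamics of Gaussian attention for noncompact laws, and Gibson and Reisinger~\cite{GR26} study trained transformers as the depth and the number of heads grow.

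Our tools have well-known sources. Adjoint variables indexed by particle labels are standard in mean-field control; see Averboukh and Khlopin~\cite{AK22}. For transformers, Barboni, de Hoop, Furuya and Peyr\'e~\cite{BHFP26} write the forward pass as an ODE for flow maps, with a measure-valued adjoint; our adjoint plays the role of its density. Propagating an optimal coupling is Dobrushin's argument~\cite{Dob79}. Comparing particles with limit trajectories that start at the same points, and cancelling cross terms in a variance, is the method of Sznitman's notes~\cite{Szn91}, which~\cite{CLLR} already uses for the forward pass. Measuring sampling errors along the limiting training trajectory is familiar from mean-field analyses of neural networks~\cite{MMN18,Chi25}, and Chizat~\cite{Chi25} treats both passes of a ResNet with one approximation lemma. Bounding a supremum by a Sobolev norm is a standard device.

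\paragraph{Our contributions.}
We combine these tools into a proof of~\cite[Theorems~2.1 and~2.2]{CLLR} that uses no result of that paper.
\begin{itemize}
\item[\textbf{(C1)}] \emph{One estimate for both rates.} The two passes form a pair of ODEs for functions of a label (Theorem~\ref{thm:adjoint}), and these functions need only be bounded and measurable. We prove one comparison estimate for this system (Theorem~\ref{thm:comparison}). Moving the tokens with their weights fixed gives the Wasserstein rate. Changing the weights with the tokens fixed gives the parametric rate.
\item[\textbf{(C2)}] \emph{A variance in place of chaining.} The only supremum left is over the depth $s$. A variance computation in $H^1([0,1])$ controls it (Proposition~\ref{prop:sampling}), and the factor $\sqrt d$ disappears.
\item[\textbf{(C3)}] \emph{Independent errors along training.} We evaluate sampling errors at the deterministic population iterates. The training error is then dominated by a weighted sum of independent variables, which handles both rates and both ridge regimes at once.
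\end{itemize}

\paragraph{Assumptions.}
We work under the hypotheses of~\cite{CLLR}, recalled in Section~\ref{sec:assumptions}. Assumption~\ref{ass:A} asks for bounded data and Lipschitz first derivatives. Assumption~\ref{ass:B}, used only for the parametric rates, asks that $\cV(x,\mu;\theta)=\cF(\int F(x,y;\theta)\dd\mu(y))+G(x;\theta)$.

\paragraph{Notation.}
Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm. We write $B_R$ for the closed ball of radius $R$ about $0$ in $\RR^d$, $\|\cdot\|_\infty$ for the supremum norm, $\Lip$ for the Lipschitz constant, $W_1$ for the $1$-Wasserstein distance, and $X_\#\pi$ for a pushforward. The derivative $\frac{\delta\cV}{\delta\mu}$ is the usual first variation, so that
\begin{equation}\label{eq:variation}
\cV(x,\nu_1;\theta)-\cV(x,\nu_0;\theta)=\int_0^1\!\!\int\frac{\delta\cV}{\delta\mu}[x,\nu_t;\theta](z)\dd(\nu_1-\nu_0)(z)\dd t,
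\qquad \nu_t=(1-t)\nu_0+t\nu_1 .
\end{equation}
Its Jacobian in $z$ is denoted $\nabla_\mu\cV[x,\mu;\theta](z)$.

\section{Main results}\label{sec:main}

Let $\bA$ be the list of constants in Assumption~\ref{ass:A}. The letter $C$ denotes a constant that may change from line to line. It depends only on $\bA$, and on $L_4$ when Assumption~\ref{ass:B} is in force. In particular it does not depend on any dimension.

\paragraph{Loss functional.}
For a target $y_0\in\RR^d$ and a point loss $\ell$, set $\cL(\theta;\mu_0,x_0,y_0)=\ell(x_1,y_0)$, with $x_1$ given by~\eqref{eq:cfm}. The gradient $\delta\cL/\delta\theta$ is the continuous path $g$ for which the Fr\'echet derivative of $\cL$ at $\theta$ is $h\mapsto\int_0^1\langle g,h\rangle\dd s$. Its existence is part of Theorem~\ref{thm:adjoint}.

\paragraph{Online gradient descent.}
Fix a stream of data $(x_0^k,\mu_0^k,y_0^k)_{k\ge0}$, a step size $\eta>0$ and a ridge parameter $\lambda\in[0,\eta^{-1})$. (If the stream is random, we condition on it.) The iterates are
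\begin{equation}\label{eq:ogd}
\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,\frac{\delta\cL}{\delta\theta}(\theta_k;\mu_0^k,x_0^k,y_0^k).
\end{equation}

\subsection{Propagation of chaos at inference}
Let $\wh\mu_0=\frac1n\sum_{i=1}^n\delta_{z_i}$, where the $z_i$ are independent with law $\mu_0$. Let $(x_s,\mu_s)$ and $(\wh x_s,\wh\mu_s)$ solve~\eqref{eq:cfm} from $(x_0,\mu_0)$ and $(x_0,\wh\mu_0)$, with the same path $\theta$.

\begin{theorem}[Forward propagation of chaos]\label{thm:forward}
Let Assumption~\ref{ass:A} hold. If $d\ge3$, then with probability at least $1-\exp(-n^{1-2/d})$,
\begin{equation}\label{eq:forward slow}
\sup_{s\in[0,1]}W_1(\mu_s,\wh\mu_s)+\sup_{s\in[0,1]}|x_s-\wh x_s|\le Cn^{-1/d}.
\end{equation}
If Assumption~\ref{ass:B} also holds, then for all $d\ge1$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:forward fast}
\sup_{s\in[0,1]}|x_s-\wh x_s|\le C\sqrt{\frac{\log(1/\delta)}{n}}.
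\end{equation}
\end{theorem}

\subsection{Propagation of chaos during training}
Let $\wh\mu_0^k$ be the empirical measure of $n$ samples from $\mu_0^k$, all samples at all steps being independent. Let $\wh\theta_k$ follow~\eqref{eq:ogd} with $\wh\mu_0^k$ in place of $\mu_0^k$, starting from $\wh\theta_0=\theta_0$.

\begin{theorem}[Backward propagation of chaos]\label{thm:backward}
Let Assumption~\ref{ass:A} hold. There is $\Lambda=\Lambda(\bA)>0$ with the following property. Suppose that $\eta>0$, $\lambda\in[0,\eta^{-1})$ and $k\in\NN$ satisfy one of the conditions
\begin{enumerate}
\item[(i)] \emph{Finite horizon:} $k\le1/\log(1+\Lambda\eta)$;
\item[(ii)] \emph{Large ridge penalty:} $\lambda\ge2\Lambda$.
\end{enumerate}
If $d\ge3$, then with probability at least $1-\exp(-\eta^{-1}n^{1-2/d})$,
\begin{equation}\label{eq:backward slow}
\|\theta_k-\wh\theta_k\|_\infty\le Cn^{-1/d}.
\end{equation}
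If Assumption~\ref{ass:B} also holds, then for all $d\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:backward fast}
\|\theta_k-\wh\theta_k\|_\infty\le C\,\frac{1+\sqrt{\eta\log(1/\delta)}}{\sqrt n}.
\end{equation}
In case \textup{(i)}, both left-hand sides may be replaced by $\max_{j\le k}\|\theta_j-\wh\theta_j\|_\infty$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\smallskip
\noindent\emph{Comparison with prior work.} Theorem~\ref{thm:forward} contains~\cite[Theorem~2.1]{CLLR}. To obtain~\cite[Theorem~2.2]{CLLR} from Theorem~\ref{thm:backward}, take $C\ge\Lambda$ and choose the thresholds of that statement as $\lambda_c=2\Lambda$ and $\eta_c=1/(3\Lambda)$. The bound corresponding to~\eqref{eq:backward fast} there is larger by a factor $\sqrt d$.

\smallskip
\noindent\emph{Rate.} The dimension enters~\eqref{eq:forward slow} and~\eqref{eq:backward slow} only through $\EE W_1(\mu_0,\wh\mu_0)$. Any other bound on this mean, for instance for $d\le2$ or for contexts on a submanifold, can be inserted in~\eqref{eq:W1 tail} and~\eqref{eq:master}.

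\section{The adjoint equation}\label{sec:adjoint}

Fix $x_0,y_0\in B_R$. We describe a context by a probability space $(\Omega,\pi)$ of \emph{labels} and a measurable map $\xi:\Omega\to B_R$ with $\xi_\#\pi=\mu_0$. Thus $\xi$ gives the positions of the tokens and $\pi$ gives their weights. The distinguished token receives a new label $\star$ of weight one:
\[
\Omega^+=\Omega\sqcup\{\star\},\qquad \pi^+=\pi+\delta_\star,\qquad \xi(\star)=x_0 .
\]
Let $\cB$ be the Banach space of bounded measurable maps $\Omega^+\to\RR^d$, with the norm $\|\cdot\|_\infty$. Its elements are defined at every label, so $\cB$ does not depend on $\pi$.

For $Z=(X,P,\vartheta)\in\cB\times\cB\times\RR^p$, abbreviate the argument $(X(a),X_\#\pi;\vartheta)$ by $[a]$. Define $\TT^\pi(Z)=(\ff^\pi,\rr^\pi,\gr^\pi)\in\cB\times\cB\times\RR^p$ by
\begin{equation}\label{eq:T}
\begin{aligned}
\ff^\pi(a)&=\cV[a],\\
\rr^\pi(a)&=D_x\cV[a]^\top P(a)+\mathbf 1_{a\ne\star}\int\nabla_\mu\cV[b](X(a))^\top P(b)\dd\pi^+(b),\\
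\gr^\pi&=\int D_\theta\cV[b]^\top P(b)\dd\pi^+(b).
\end{aligned}
\end{equation}
These are the forward field, the reverse field and the gradient. Note that $\ff^\pi$ does not involve $P$, and that $\rr^\pi$ and $\gr^\pi$ are linear in $P$. Writing $Z_s=(X_s,P_s,\theta(s))$, consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
\dot X_s&=\ff^\pi(Z_s), & X_0&=\xi,\\
\dot P_s&=-\rr^\pi(Z_s), & P_1(a)&=\mathbf 1_{a=\star}\,\nabla_x\ell(X_1(\star),y_0),\\
g(s)&=\gr^\pi(Z_s).
\end{aligned}
\end{equation}
Let $\Theta$ be the set of continuous paths with $\|\theta\|_\infty\le M+2$, where $M$ is the bound on the initial path in Assumption~\ref{ass:A}. All the OGD iterates we consider will lie in $\Theta$.

\begin{theorem}[Gradient via labelled adjoints]\label{thm:adjoint}
Let Assumption~\ref{ass:A} hold and let $\theta\in\Theta$. Then~\eqref{eq:system} has a unique solution, and
\[
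x_s=X_s(\star),\qquad \mu_s=(X_s)_\#\pi,\qquad g=\frac{\delta\cL}{\delta\theta}(\theta;\mu_0,x_0,y_0).
\]
Moreover $X_s,P_s,\dot X_s,\dot P_s$ are bounded by $C$ in $\cB$, and
\begin{equation}\label{eq:g bounds}
\|g\|_\infty\le C,\qquad \Lip(g)\le C(1+\Lip\theta).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:adjoint}. In particular $g$ does not depend on the choice of labels, and we write $g=g(\theta,\mu_0)$.

\paragraph{Relation to the Eulerian adjoint.}
In the notation of~\cite{CLLR}, $P_s(\star)$ is $p_s$, and $P_s(a)$ corresponds to $\nabla\phi_s(X_s(a))$. We neither construct the potential $\phi_s$ nor use its regularity.

\section{Stability estimates}\label{sec:stability}

Assumption~\ref{ass:A} holds throughout this section, and all parameter paths lie in $\Theta$. The proofs are in Appendix~\ref{app:stability}.

\subsection{The comparison estimate}
For $U\in\cB$ put $\|U\|_\pi=\int|U|\dd\pi^+$. Each of $\|\cdot\|_\pi$ and $\|\cdot\|_\infty$ extends to triples by $\|(X,P,\vartheta)\|=\|X\|+\|P\|+|\vartheta|$.

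\begin{theorem}[Comparison]\label{thm:comparison}
Let $(X,P,g)$ and $(\wt X,\wt P,\wt g)$ solve~\eqref{eq:system} with data $(\pi,\xi,\theta)$ and $(\wt\pi,\wt\xi,\wt\theta)$, on the same label space and with the same $x_0,y_0$. Then
\[
\sup_s\|X_s-\wt X_s\|_{\wt\pi}+\|g-\wt g\|_\infty
\le C\bigl(\|\xi-\wt\xi\|_{\wt\pi}+\|\theta-\wt\theta\|_\infty+\rho\bigr),
\]
where
\[
\rho=\sup_s\bigl\|\TT^{\wt\pi}(Z_s)-\TT^{\pi}(Z_s)\bigr\|_{\wt\pi}.
\]
\end{theorem}

The \emph{defect} $\rho$ vanishes when $\pi=\wt\pi$. It is evaluated along the first solution only, which will be deterministic when $\wt\pi$ is random.

\subsection{Moving the tokens}
For two contexts evolved with the same $\theta$ and the same $x_0,y_0$, define
\[
\cE_\theta(\mu_0,\wt\mu_0)=\sup_s|x_s-\wt x_s|+\|g(\theta,\mu_0)-g(\theta,\wt\mu_0)\|_\infty .
\]
This quantity is symmetric and satisfies the triangle inequality.

\begin{proposition}[Wasserstein stability]\label{prop:wasserstein}
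There is $\Lambda=\Lambda(\bA)$ such that, for all $\mu_0,\wt\mu_0$ supported in $B_R$,
\begin{align}
\sup_sW_1(\mu_s,\wt\mu_s)+\cE_\theta(\mu_0,\wt\mu_0)&\le\Lambda\,W_1(\mu_0,\wt\mu_0),\label{eq:lip mu}\\
\|g(\theta,\mu_0)-g(\wt\theta,\mu_0)\|_\infty&\le\Lambda\,\|\theta-\wt\theta\|_\infty.\label{eq:lip theta}
\end{align}
\end{proposition}

We fix $\Lambda$ large enough to serve also as the constant in~\eqref{eq:g bounds}. This is the $\Lambda$ of Theorem~\ref{thm:backward}.

\subsection{Changing the weights}

\begin{proposition}[Sampling error]\label{prop:sampling}
If Assumption~\ref{ass:B} also holds, then every deterministic Lipschitz path $\theta\in\Theta$ satisfies
\[
\EE\,\cE_\theta(\mu_0,\wh\mu_0)\le C(1+\Lip\theta)\,n^{-1/2}.
\]
\end{proposition}

\section{Assumptions}\label{sec:assumptions}

These are Assumptions A and B of~\cite{CLLR}, without a growth condition on $\delta\cV/\delta\mu$ that we do not need. A function of several arguments is called $L$-Lipschitz if it is so for the sum of the distances, with $W_1$ as the distance between measures.

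\begin{assumption}[Regularity]\label{ass:A}
There are constants $\bA=(R,M,M_\ell,L_\ell,M_0,L_0,L_1,L_2,L_3)$ such that:
\begin{enumerate}
\item[(A1)] Every input satisfies $\supp\mu_0\subseteq B_R$ and $x_0,y_0\in B_R$. The path $\theta$ of Theorem~\ref{thm:forward} and the initial path $\theta_0$ of Theorem~\ref{thm:backward} are bounded by $M$ and $M$-Lipschitz.
\item[(A2)] $\nabla_x\ell$ is $L_\ell$-Lipschitz, and $|\nabla_x\ell(x,y)|\le M_\ell(1+|x|+|y|)$.
\item[(A3)] $\cV$ and $\delta\cV/\delta\mu$ are $L_0$-Lipschitz, and $|\cV(x,\mu;\theta)|\le M_0(1+|x|+|\theta|)$.
\item[(A4)] $D_x\cV$, $\nabla_\mu\cV$ and $D_\theta\cV$ are Lipschitz, with constants $L_1$, $L_2$ and $L_3$.
\end{enumerate}
\end{assumption}

By (A3), the three Jacobians in (A4) have norm at most $L_0$.

\begin{assumption}[Kernel form]\label{ass:B}
For some $m\ge1$ there are maps $F:\RR^d\times\RR^d\times\RR^p\to\RR^m$, $\cF:\RR^m\to\RR^d$ and $G:\RR^d\times\RR^p\to\RR^d$ with
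\[
\cV(x,\mu;\theta)=\cF\Bigl(\int F(x,y;\theta)\dd\mu(y)\Bigr)+G(x;\theta).
\]
Their first and second derivatives have norm at most $L_4$. Each map is bounded by $L_4(1+t)$, where $t$ is the sum of the norms of its arguments.
\end{assumption}

\paragraph{Remark on localization.}
The proofs evaluate $\cV$ and its derivatives only at parameters of norm at most $M+3$, and at points and measures in a ball containing the corresponding trajectories. They evaluate $\cF$ only on the convex hull of the values that $F$ takes there. As in~\cite{CLLR}, the bounds are therefore needed only on these sets, once the trajectories are known to stay in a fixed ball. For self-attention, $\|\ff^\pi\|_\infty\le(M+3)\|X\|_\infty$, so the radius $Re^{M+3}$ suffices. Its kernel form is $F=e^{\langle Qx,Ky\rangle}(Vy,1)$, $\cF(u,t)=u/t$, $G=0$, and $t$ is bounded below on the convex hull in question. Dimension-free values of the constants for this example are computed in~\cite[Appendix~E]{CLLR}.

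\section{Conclusion}

Forward and backward propagation of chaos, at both rates, follow from one Gr\"onwall comparison in a norm that averages over tokens. For fields of kernel form, the context length needed to follow infinite-context training to a given accuracy depends on the regularity constants and not otherwise on the dimension. Like~\cite{CLLR}, the argument says nothing about long training horizons when the ridge penalty is small.

\appendix

\section{The adjoint system: Proof of Theorem~\ref{thm:adjoint}}\label{app:adjoint}

\begin{lemma}\label{lem:lip}
Let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_\pi$. For $Z=(X,P,\vartheta)$ and $\wt Z=(\wt X,\wt P,\wt\vartheta)$,
\begin{align*}
\|\ff^\pi(Z)-\ff^\pi(\wt Z)\|&\le C\bigl(\|X-\wt X\|+|\vartheta-\wt\vartheta|\bigr),\\
\|\TT^\pi(Z)-\TT^\pi(\wt Z)\|&\le C(1+\|P\|_\infty)\,\|Z-\wt Z\|.
\end{align*}
\end{lemma}

\begin{proof}
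Let $U=\wt X-X$. The coupling $(X,\wt X)_\#\pi$ shows that
\begin{equation}\label{eq:coupling}
W_1(X_\#\pi,\wt X_\#\pi)\le\int|U|\dd\pi\le\|U\|.
\end{equation}
By (A3) and (A4), passing from $Z$ to $\wt Z$ changes $\cV[a]$, $D_x\cV[a]$ and $D_\theta\cV[a]$ by at most $C(|U(a)|+\|U\|+|\vartheta-\wt\vartheta|)$. It changes $\nabla_\mu\cV[a](X(b))$ by at most this amount plus $C|U(b)|$. Each product in~\eqref{eq:T} has the form $J^\top P$ for one of these Jacobians $J$, and
\[
|J^\top P-\wt J^\top\wt P|\le\|J-\wt J\|\,\|P\|_\infty+L_0|P-\wt P|.
\]
Since $\pi^+$ has mass $2$, both claims follow by integrating over labels or taking the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjoint}]
\emph{Existence and bounds.} This step applies to any continuous path bounded by $M+3$. By Lemma~\ref{lem:lip} and the Picard--Lindel\"of theorem in $\cB$, the equation for $X$ has a unique solution. The growth bound in (A3) and Gr\"onwall's inequality bound $X_s$, and hence $\dot X_s$. The equation for $P$ is then linear, with a continuous coefficient of norm at most $3L_0$, and $\|P_1\|_\infty\le C$ by (A2). So it has a unique solution, and $P_s$, $\dot P_s$ and $g(s)$ are bounded by $C$. Consequently
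\begin{equation}\label{eq:Z lip}
\|Z_s\|_\infty\le C,\qquad \|Z_s-Z_t\|_\infty\le C|s-t|+|\theta(s)-\theta(t)|.
\end{equation}
By Lemma~\ref{lem:lip}, $g$ is continuous and satisfies~\eqref{eq:g bounds}.

As usual, solutions of~\eqref{eq:cfm} are given by characteristics: $x_s=\Phi_s(x_0)$ and $\mu_s=(\Phi_s)_\#\mu_0$, where $\Phi$ is the flow of the Lipschitz field $\cV(\cdot,\mu_s;\theta(s))$. For such a solution, $\Phi_s\circ\xi$ solves the equation for $X$. Conversely, given $X$, the flow defined by $\mu_s=(X_s)_\#\pi$ satisfies $\Phi_s\circ\xi=X_s$. Thus $(X_s(\star),(X_s)_\#\pi)$ is the unique solution of~\eqref{eq:cfm}.

\smallskip
\emph{The gradient.} Let $h$ be continuous with $\|h\|_\infty\le1$, and let $X+U$ be the forward solution for $\theta+h$. Lemma~\ref{lem:lip} and Gr\"onwall's inequality give $\|U_s\|_\infty\le C\|h\|_\infty$. With $\nu_0=(X_s)_\#\pi$ and $\nu_1=(X_s+U_s)_\#\pi$, identity~\eqref{eq:variation} reads
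\[
\cV(x,\nu_1;\vartheta)-\cV(x,\nu_0;\vartheta)
=\int_0^1\!\!\int_0^1\!\!\int\nabla_\mu\cV[x,\nu_t;\vartheta]\bigl(X_s(b)+\tau U_s(b)\bigr)U_s(b)\dd\pi(b)\dd\tau\dd t .
\]
Since $W_1(\nu_t,\nu_0)\le\|U_s\|_\infty$, condition (A4) lets us set $t=\tau=0$ in the integrand at a cost $O(\|h\|_\infty^2)$. Expanding in $x$ and $\vartheta$ as well, again by (A4), we obtain uniformly in $s$ and $a$
\[
\dot U_s(a)=D_x\cV[a]U_s(a)+\int\nabla_\mu\cV[a](X_s(b))U_s(b)\dd\pi(b)+D_\theta\cV[a]h(s)+O(\|h\|_\infty^2).
\]
Pair this with $P_s(a)$ and integrate against $\pi^+$. By Fubini's theorem, the first two terms give $\int\langle\rr^\pi(Z_s),U_s\rangle\dd\pi^+=-\int\langle\dot P_s,U_s\rangle\dd\pi^+$. Hence
\[
\frac{\mathrm d}{\mathrm ds}\int\langle P_s,U_s\rangle\dd\pi^+=\langle g(s),h(s)\rangle+O(\|h\|_\infty^2).
\]
The integral on the left vanishes at $s=0$. At $s=1$ it equals $\langle\nabla_x\ell(x_1,y_0),U_1(\star)\rangle$, which by (A2) is $\cL(\theta+h)-\cL(\theta)+O(\|h\|_\infty^2)$. Integrating in $s$ shows that $g=\delta\cL/\delta\theta$.
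\end{proof}

\section{Stability: Proofs of Theorem~\ref{thm:comparison} and Propositions~\ref{prop:wasserstein} and~\ref{prop:sampling}}\label{app:stability}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Put $u_s=\|X_s-\wt X_s\|_{\wt\pi}$, $v_s=\|P_s-\wt P_s\|_{\wt\pi}$ and $\sigma=\|\theta-\wt\theta\|_\infty+\rho$. Split
\[
\TT^\pi(Z_s)-\TT^{\wt\pi}(\wt Z_s)=\bigl(\TT^\pi(Z_s)-\TT^{\wt\pi}(Z_s)\bigr)+\bigl(\TT^{\wt\pi}(Z_s)-\TT^{\wt\pi}(\wt Z_s)\bigr).
\]
Bound the first bracket by $\rho$, and the second by Lemma~\ref{lem:lip} with $\|P_s\|_\infty\le C$. By (A2), $v_1\le L_\ell u_1$. The three lines of~\eqref{eq:system} therefore give
\begin{gather*}
u_s\le u_0+C\int_0^s(u_t+\sigma)\dd t,\qquad
v_s\le L_\ell u_1+C\int_s^1(u_t+v_t+\sigma)\dd t,\\
|g(s)-\wt g(s)|\le C(u_s+v_s+\sigma).
\end{gather*}
Gr\"onwall's inequality, applied forward to $u$ and then backward to $v$, bounds all three quantities by $C(u_0+\sigma)$.
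\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wasserstein}]
Take $\Omega=B_R\times B_R$. Let $\xi,\wt\xi$ be the two projections, and let $\pi=\wt\pi$ be an optimal coupling of $\mu_0$ and $\wt\mu_0$. Then $\rho=0$ and $\|\xi-\wt\xi\|_\pi=W_1(\mu_0,\wt\mu_0)$. By the first inequality in~\eqref{eq:coupling}, $W_1(\mu_s,\wt\mu_s)+|x_s-\wt x_s|\le\|X_s-\wt X_s\|_\pi$. Theorem~\ref{thm:comparison} gives~\eqref{eq:lip mu} when $\wt\theta=\theta$, and~\eqref{eq:lip theta} when $\wt\mu_0=\mu_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Take $\Omega=B_R$, let $\xi=\wt\xi$ be the identity on $\Omega$, and let $\pi=\mu_0$, $\wt\pi=\wh\mu_0$ and $\wt\theta=\theta$. Theorem~\ref{thm:comparison} gives $\cE_\theta(\mu_0,\wh\mu_0)\le C\rho$, where $\rho$ is computed along the deterministic population solution $Z_s$.

\smallskip
\emph{Step 1: the defect is controlled by an empirical mean.} Fix $s$ and write $Z_s=(X,P,\vartheta)$. For $\nu\in\{\pi,\wt\pi\}$ and $a,b\in\Omega^+$, set
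\[
w^\nu(a)=\int F(X(a),X(b);\vartheta)\dd\nu(b),\qquad
\kappa^\nu(a,b)=DF(X(a),X(b);\vartheta)^\top D\cF(w^\nu(a))^\top P(a).
\]
The vector $\kappa^\nu$ has three blocks $\kappa_x^\nu,\kappa_y^\nu,\kappa_\theta^\nu$, one for each argument of $F$. Under Assumption~\ref{ass:B} we have $\nabla_\mu\cV[x,\mu;\vartheta](z)=D\cF(\int F\dd\mu)\,D_yF(x,z;\vartheta)$. By the chain rule, the components of $\TT^\nu(Z_s)$ are
\begin{align*}
\ff^\nu(a)&=\cF(w^\nu(a))+G(X(a);\vartheta),\\
\rr^\nu(a)&=\int\kappa_x^\nu(a,b)\dd\nu(b)+\mathbf 1_{a\ne\star}\int\kappa_y^\nu(b,a)\dd\nu^+(b)+D_xG(X(a);\vartheta)^\top P(a),\\
\gr^\nu&=\int\gamma^\nu\dd\nu^+,\quad\text{where}\quad
\gamma^\nu(a)=\int\kappa_\theta^\nu(a,b)\dd\nu(b)+D_\theta G(X(a);\vartheta)^\top P(a).
\end{align*}
Collect the population integrands in one deterministic vector, and let $\varepsilon_s$ be its sampling error:
\[
K_s(a,b)=\bigl(F(X(a),X(b);\vartheta),\ \kappa^\pi(a,b),\ \kappa^\pi(b,a),\ \gamma^\pi(b)\bigr),\qquad
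\varepsilon_s(a)=\Bigl|\int K_s(a,b)\dd(\wt\pi-\pi)(b)\Bigr|.
\]
Then $|w^{\wt\pi}(a)-w^\pi(a)|\le\varepsilon_s(a)$, and so $|\kappa^{\wt\pi}(a,b)-\kappa^\pi(a,b)|\le C\varepsilon_s(a)$ for all $a,b$. To each integral above apply the identity
\[
\int\psi^{\wt\pi}\dd\wt\pi-\int\psi^\pi\dd\pi=\int(\psi^{\wt\pi}-\psi^\pi)\dd\wt\pi+\int\psi^\pi\dd(\wt\pi-\pi),
\]
or its analogue for $\wt\pi^+$ and $\pi^+$, whose difference is also $\wt\pi-\pi$. In every case $\psi^\pi$ is a block of $K_s$. We obtain in turn
\begin{gather*}
|\ff^{\wt\pi}(a)-\ff^\pi(a)|+|\gamma^{\wt\pi}(a)-\gamma^\pi(a)|\le C\varepsilon_s(a),\\
|\rr^{\wt\pi}(a)-\rr^\pi(a)|\le C\varepsilon_s(a)+C\int\varepsilon_s\dd\wt\pi^+,\qquad
|\gr^{\wt\pi}-\gr^\pi|\le C\int\varepsilon_s\dd\wt\pi^++\varepsilon_s(\star).
\end{gather*}
Integrating against $\wt\pi^+$ and taking the supremum over $s$ yields
\begin{equation}\label{eq:defect}
\rho\le C\Bigl(\sup_s\varepsilon_s(\star)+\frac1n\sum_{i=1}^n\sup_s\varepsilon_s(z_i)\Bigr).
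\end{equation}

\smallskip
\emph{Step 2: a variance.} Let $H$ be the Hilbert space of $H^1$ paths on $[0,1]$ with values in the Euclidean space containing $K_s(a,b)$, normed by $\|u\|_H^2=|u(0)|^2+\int_0^1|\dot u|^2\dd s$. By Cauchy--Schwarz, $\|u\|_\infty^2\le2\|u\|_H^2$.

The vector $K_s(a,b)$ is built from $Z_s$ by composing with Lipschitz maps, by averaging, and by multiplying bounded vectors with matrices that are bounded and Lipschitz in operator norm. By~\eqref{eq:Z lip} and Assumption~\ref{ass:B}, the path $K(a,b):s\mapsto K_s(a,b)$ is therefore bounded by $C$ and is $C(1+\Lip\theta)$-Lipschitz. Hence
\[
\|K(a,b)\|_H\le C(1+\Lip\theta)\qquad\text{for all }a,b.
\]
The map $K$ is measurable into $H$, because $H$ is separable and point evaluations span a dense subspace of its dual.

Put $\zeta_j(a)=K(a,z_j)-\int K(a,b)\dd\pi(b)\in H$, and let $a$ be $\star$ or one of the samples $z_i$. If $j\ne l$, then at least one of the two indices, say $j$, is not the index of $a$. Integrating over $z_j$ first shows that $\EE\langle\zeta_j(a),\zeta_l(a)\rangle_H=0$. Thus
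\[
\EE\sup_s\varepsilon_s(a)^2\le2\,\EE\Bigl\|\frac1n\sum_{j=1}^n\zeta_j(a)\Bigr\|_H^2
=\frac2{n^2}\sum_{j=1}^n\EE\|\zeta_j(a)\|_H^2\le\frac{C(1+\Lip\theta)^2}{n}.
\]
Taking expectations in~\eqref{eq:defect} completes the proof.
\end{proof}

\section{Propagation of chaos: Proofs of Theorems~\ref{thm:forward} and~\ref{thm:backward}}\label{app:main}

\subsection{Two classical inequalities}
The first is the Wasserstein law of large numbers. There is an absolute constant $c$ such that, for $d\ge3$ and $\supp\mu_0\subseteq B_R$,
\begin{equation}\label{eq:lln}
\EE W_1(\mu_0,\wh\mu_0)\le cR\,n^{-1/d}.
\end{equation}
This is~\cite[Corollary~1.2]{BLG14} applied to $B_R$, which can be covered by at most $(4R/\epsilon)^d$ balls of radius $\epsilon\le2R$.

The second is McDiarmid's inequality~\cite{McD89}. If a function $S$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then for $\beta>0$ we have $S\le\EE S+(\frac\beta2\sum_ic_i^2)^{1/2}$ with probability at least $1-e^{-\beta}$. Changing one sample moves an empirical context by at most $2R/n$ in $W_1$. So, for deterministic weights $\omega_j\ge0$ and deterministic functions $\Psi_j$ that are $1$-Lipschitz in $W_1$, with probability at least $1-e^{-\beta}$,
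\begin{equation}\label{eq:mcdiarmid}
\sum_{j<k}\omega_j\Psi_j(\wh\mu_0^j)\le\sum_{j<k}\omega_j\,\EE\Psi_j(\wh\mu_0^j)+R\Bigl(\frac{2\beta}n\sum_{j<k}\omega_j^2\Bigr)^{1/2}.
\end{equation}
By the triangle inequality and~\eqref{eq:lip mu}, both $W_1(\mu_0,\cdot)$ and $\Lambda^{-1}\cE_\theta(\mu_0,\cdot)$ are such functions.

\subsection{Proof of Theorem~\ref{thm:forward}}
Apply~\eqref{eq:mcdiarmid} with a single term. Each of the bounds
\begin{align}
W_1(\mu_0,\wh\mu_0)&\le\EE W_1(\mu_0,\wh\mu_0)+R\sqrt{2\beta/n},\label{eq:W1 tail}\\
\cE_\theta(\mu_0,\wh\mu_0)&\le\EE\,\cE_\theta(\mu_0,\wh\mu_0)+\Lambda R\sqrt{2\beta/n}\label{eq:E tail}
\end{align}
holds with probability at least $1-e^{-\beta}$. For~\eqref{eq:forward slow}, take $\beta=n^{1-2/d}$ in~\eqref{eq:W1 tail} and use~\eqref{eq:lln} and~\eqref{eq:lip mu}. For~\eqref{eq:forward fast}, take $\beta=\log(1/\delta)\ge\log2$ in~\eqref{eq:E tail} and use Proposition~\ref{prop:sampling}.\qed

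\subsection{Proof of Theorem~\ref{thm:backward}}
Let $q=1+\Lambda\eta$ in case (i) and $q=1-\Lambda\eta$ in case (ii). In both cases $0<1-\eta\lambda+\Lambda\eta\le q$, and for all $j\le k$,
\begin{equation}\label{eq:geometric}
q^j\le e,\qquad \Lambda\eta\sum_{i<j}q^i=|q^j-1|\le2 .
\end{equation}
Hence a nonnegative sequence with $u_{j+1}\le qu_j+\Lambda\eta$ satisfies $u_j\le eu_0+2$ for $j\le k$.

\smallskip
\emph{The iterates stay bounded and Lipschitz.} By~\eqref{eq:ogd} and~\eqref{eq:g bounds}, the sequence $u_j=(\|\theta_j\|_\infty-M)_+$ satisfies this recursion as long as $\theta_j\in\Theta$, that is, as long as $u_j\le2$. Since $u_0=0$, induction gives $\theta_j\in\Theta$ for all $j\le k$. The same argument gives $\wh\theta_j\in\Theta$. Next,
\[
\Lip\theta_{j+1}\le(1-\eta\lambda)\Lip\theta_j+\Lambda\eta(1+\Lip\theta_j)\le q\Lip\theta_j+\Lambda\eta,
\]
so $\Lip\theta_j\le eM+2$ for $j\le k$.

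\smallskip
\emph{The error is dominated by an independent sum.} Let $g_j$ be the gradient map for the pair $(x_0^j,y_0^j)$, and let $\cE_j=\cE_{\theta_j}(\mu_0^j,\wh\mu_0^j)$ be computed with that pair. Write
\[
g_j(\wh\theta_j,\wh\mu_0^j)-g_j(\theta_j,\mu_0^j)
=\bigl(g_j(\wh\theta_j,\wh\mu_0^j)-g_j(\theta_j,\wh\mu_0^j)\bigr)+\bigl(g_j(\theta_j,\wh\mu_0^j)-g_j(\theta_j,\mu_0^j)\bigr).
\]
Put $\Delta_j=\|\theta_j-\wh\theta_j\|_\infty$. The first bracket has norm at most $\Lambda\Delta_j$ by~\eqref{eq:lip theta}, and the second has norm at most $\cE_j$. Thus $\Delta_{j+1}\le q\Delta_j+\eta\cE_j$. Since $\Delta_0=0$,
\begin{equation}\label{eq:sum}
\Delta_k\le\sum_{j<k}\omega_j\,\Lambda^{-1}\cE_j,\qquad \omega_j=\Lambda\eta\,q^{k-1-j}.
\end{equation}
In case (i) we have $q\ge1$, so the right-hand side is nondecreasing in $k$ and also bounds $\max_{j\le k}\Delta_j$.

\smallskip
\emph{Concentration.} The population iterate $\theta_j$ is deterministic, so~\eqref{eq:mcdiarmid} applies to the sum in~\eqref{eq:sum}. By~\eqref{eq:geometric}, $\sum_j\omega_j\le2$ and $\sum_j\omega_j^2\le2e\Lambda\eta$. With probability at least $1-e^{-\beta}$, therefore,
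\begin{equation}\label{eq:master}
\Delta_k\le\sum_{j<k}\omega_j\,\Lambda^{-1}\cE_j\le C\Bigl(\max_{j<k}\EE\,\cE_j+\sqrt{\eta\beta/n}\Bigr).
\end{equation}
For $d\ge3$, \eqref{eq:lip mu} and~\eqref{eq:lln} give $\EE\,\cE_j\le Cn^{-1/d}$, and the choice $\beta=\eta^{-1}n^{1-2/d}$ proves~\eqref{eq:backward slow}. Under Assumption~\ref{ass:B}, Proposition~\ref{prop:sampling} and the bound on $\Lip\theta_j$ give $\EE\,\cE_j\le Cn^{-1/2}$, and the choice $\beta=\log(1/\delta)$ proves~\eqref{eq:backward fast}.\qed

\end{document}
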